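# SPIR Over Gaussian MAC: The Capacity Without Common Randomness and the Rate–Randomness Tradeoff for Many Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Symmetric Private Information Retrieval (SPIR), a user downloads one of $M$ messages from $N$ replicated databases. No database learns which message is wanted, and the user learns nothing about the others. For a Gaussian Multiple Access Channel (MAC), Elimelech and Cohen gave one scheme that needs common randomness as large as the message, and another that needs none but loses a factor $M$ in signal-to-noise ratio (SNR).

We study the capacity as a function of the rate of common randomness. We assume one round, non-colluding databases, known channel gains, a user who follows the protocol, and queries of unrestricted size. For Gaussian fading, fixed power and $N\to\infty$, we find the exact limiting gap to the non-private capacity, for every $M$ and every randomness rate. In this limit, less than half a bit of common randomness per channel use is as good as an unlimited supply, and the resulting rate exceeds that of both earlier schemes. For deterministic databases without common randomness, we find the capacity for all $N$, $M$, gains and powers, and the factor $M$ is unavoidable. For equal gains and $N,M\to\infty$, we also find the whole tradeoff at every fixed received SNR. All our schemes have perfect user privacy and perfect database privacy.

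## I. Introduction

Private Information Retrieval (PIR) lets a user read a message from replicated databases without disclosing its index to any of them [1]. Its capacity over noiseless orthogonal links was found in [2].

SPIR, introduced in [3], also protects the messages that were not requested. Over orthogonal links, this requires randomness that the databases share and the user does not know. Sun and Jafar [4] determined how much is needed. The capacity is $1-1/N$ if there are at least $1/(N-1)$ random bits per message bit, and zero otherwise. The relation between SPIR and secret sharing is studied in [5].

The problem changes when the answers add up in the air. Banawan and Ulukus [6] showed that retrieval and channel coding cannot in general be separated over a MAC. Shmuel and Cohen [7] gave lattice PIR schemes for the Gaussian MAC. Elimelech and Cohen [8] improved them under fading, and came within 1 bit of the non-private capacity as $N\to\infty$.

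The same work [8] contains two SPIR schemes. The first retains the PIR rate and spends one bit of common randomness per message bit. The second needs no common randomness, but divides the SNR by $M$. No converse is given for either, and [8] asks whether using more than two groups of databases could help.

A converse for PIR with two databases and unit gains appeared in [9]. It shows that the loss tends to 1 bit as both $M$ and the power grow, but it does not involve database privacy. Chou [10] characterized SPIR without shared randomness in a different model, with a binary adder channel, public discussion and no replication. To our knowledge, the Gaussian counterpart of the result in [4] has remained open.

The contributions of this paper are the following.

- We determine the tradeoff between retrieval rate and common randomness in the regime of [8], namely Gaussian fading, fixed power and $N\to\infty$, for every $M$. The scheme uses many groups of databases and beats the 1-bit gap. Its randomness is a vanishing fraction of the message size.
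- We prove a converse for all $N$, $M$, gains, powers and randomness rates.
- For deterministic databases without common randomness, we determine the capacity for all parameters.
- For equal gains and fixed received SNR, we determine the tradeoff as $N,M\to\infty$.

For fixed $N$ and a positive randomness rate, we prove bounds only. Our two schemes that use common randomness send exponentially large tables as queries, so they are not practical.

## II. System Model and Problem Statement

### A. Notational Conventions

Vectors are bold, $[k]=\{1,\dots,k\}$, and logarithms have base 2. Two sequences of laws are *close* if their total variation distance tends to zero as the block length $n$ grows. All random objects take values in standard Borel spaces.

### B. System Model

We follow [8]. Each of $N\ge2$ databases stores $W=(W_1,\dots,W_M)$, where $M\ge2$ and the messages are independent and uniform on a finite set $\mathcal W$. The databases also share a discrete random variable $K$, which the user does not know.

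To request $W_\theta$, the user generates $Q$, which consists of the queries $Q_1,\dots,Q_N$ and any other randomness it uses. Database $j$ sends $\mathbf x_j\in\mathbb R^n$, a deterministic function of $(Q_j,W,K)$ with $\mathbb E\|\mathbf x_j\|^2\le nP$. The user receives
$$\mathbf y=\mathbf s+\mathbf z,\qquad \mathbf s=\sum_{j=1}^N h_j\mathbf x_j,\qquad \mathbf z\sim\mathcal N(0,\mathbf I),$$
and decodes $W_\theta$ from $(Q,\mathbf y)$. For each $\theta$, the variables $Q,W,K,\mathbf z$ are independent. The gains $h_j$ are nonzero, constant over the block and known to everyone. Under block fading, our results apply to each realization of $\mathbf h$.

*User privacy* means that the law of each $Q_j$ is the same for all $\theta$. Equivalently, $I(\theta;Q_j,\mathbf x_j,W,K)=0$ for uniform $\theta$.

*DB privacy* means that, for every $\theta$,
$$I(W_{\bar\theta};Q,\mathbf y\mid W_\theta)=0, \tag{1}$$
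where $W_{\bar\theta}$ denotes the other messages. Our converses use only the weaker condition
$$I(W_{\bar\theta};Q,\mathbf y)=o(n). \tag{2}$$
The definition in [8] lies between (1) and (2), so all results hold for it too.

### C. Performance Metric

**Definition 1.** For $r\in[0,\infty]$, the SPIR capacity $C(r)$ is the supremum of $R=\lim\frac1n\log|\mathcal W|$ over sequences of schemes with user privacy, DB privacy, vanishing error probability and $\limsup H(K)/n\le r$.

The size of the queries is not counted. Without privacy, the capacity is $\frac12\log(1+A)$, where
$$A=P\|\mathbf h\|_1^2$$
is the received SNR under coherent transmission.

### D. Known Results

Besides the standard random coding theorem, we use three results.

*Hoeffding's inequality* [11]. The average of $\Lambda$ i.i.d. variables in $[0,1]$ falls more than $\epsilon$ below its mean with probability at most $e^{-2\Lambda\epsilon^2}$.

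*Strong functional representation* [12]. If $I(Y;V)<\infty$, the joint law of $(Y,V)$ can be realized as $V=f(Y,\Omega)$, where $\Omega$ is independent of $Y$ and $I(\Omega;Y|V)\le\log(I(Y;V)+1)+4$.

*Talagrand's inequality* [13]. A random vector whose divergence from $\mathcal N(0,\mathbf I)$ is $D$ nats can be coupled with a standard Gaussian vector at mean squared distance at most $2D$.

## III. Main Results

The results are parametrized by a correlation coefficient $t$. Define
$$\alpha(t)=\frac{1+(M-1)t}{M},\qquad \psi(t)=-\frac12\log(1-t)-\frac{\log(1+(M-1)t)}{2(M-1)}.$$
Let $\Sigma_t$ be the $M\times M$ matrix with unit diagonal and all other entries $t$. Then
$$(M-1)\psi(t)=-\tfrac12\log\det\Sigma_t. \tag{3}$$
On $[0,1)$, the function $\psi$ increases strictly from $0$ to $\infty$.

**Theorem 1.** *Fix $M\ge2$ and $r\in[0,\infty]$. Along any sequence of channels with $A\to\infty$ and $\|\mathbf h\|_\infty/\|\mathbf h\|_1\to0$,*
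$$\frac12\log(1+A)-C(r)\ \longrightarrow\ \Delta_M(r)\triangleq\min_{0\le t<1:\ \psi(t)\le r}\Big\{\psi(t)-\frac12\log\alpha(t)\Big\}.$$
*In particular, this holds almost surely as $N\to\infty$ when $P>0$ is fixed and the gains are i.i.d. $\mathcal N(0,1)$.*

The derivative of the expression in braces has the sign of $(2M-1)t-(M-1)$. The minimizer is therefore the smaller of $\psi^{-1}(r)$ and $\frac{M-1}{2M-1}$. The gap starts at $\Delta_M(0)=\frac12\log M$ and decreases strictly until $r$ reaches
$$r_M^*=\frac12\log\frac{2M-1}{M}-\frac1{2(M-1)}\log\frac{M^2}{2M-1}<\frac12 .$$
From there on, it equals $r_M^*+\frac12\log\frac{2M-1}M<1$.

Theorem 1 rests on two bounds for finite $N$.

**Theorem 2.** *Let $G\ge1$ be an integer, and let $\mathcal S_1,\dots,\mathcal S_{4G}$ be disjoint non-empty groups of databases. Put $\tilde h=\min_j\sum_{k\in\mathcal S_j}|h_k|$, $A_0=(4G\tilde h)^2P$ and $\epsilon_G=\frac12\log(1+1/G)$. For every $t\in[0,1)$ with $\psi(t)+\epsilon_G<r$,*
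$$C(r)\ge\frac12\log\Big(1+\frac{\alpha(t)A_0}{1+2/G}\Big)-\psi(t)-\epsilon_G .$$

**Theorem 3.** *For all $N,M,\mathbf h,P$ and $r$,*
$$C(r)\le\max_{0\le t<1:\ \psi(t)\le r}\Big\{\frac12\log(1+u(t))-\psi(t)\Big\},$$
*where $u(t)$ is the positive root of $u^2=A\big(\alpha(t)u+\alpha(t)-1/M\big)$.*

### A. Exact Results at Finite SNR

**Theorem 4.** *In the model of Section II, for all $N,M,\mathbf h$ and $P$,*
$$C(0)=\frac12\log\Big(1+\frac{P\,\Gamma^2}{M}\Big),\qquad \Gamma=\min\big\{\|\mathbf h\|_1,\ 2(\|\mathbf h\|_1-\|\mathbf h\|_\infty)\big\}.$$
*Every smaller rate is achievable with no common randomness at all.*

**Theorem 5.** *Fix $A>0$ and $r\in[0,\infty]$. Let all gains be $1$, and let $P=A/N^2$. As $N,M\to\infty$ in any manner, $C(r)$ converges to*
$$\max\Big\{\frac12\log\Big(1+u-\frac{u^2}A\Big):\ 0\le u\le A,\ \ \frac12\log\frac{1+u}{1+u-u^2/A}\le r\Big\}.$$
*The limit equals $\frac12\log(1+A/4)$ exactly when $r\ge\frac12\log\frac{1+A/2}{1+A/4}$.*

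Theorems 2, 3, 4 and 5 are proved in Sections IV, V, VII and VIII, respectively. Theorem 1 is deduced in Appendix A.

## IV. An SPIR Scheme With Limited Common Randomness

Each group transmits a scaled sum of $M$ codewords, one per message. The codebook of the desired message is common to all groups. The other codebooks are decoys, and a group cannot tell which is which.

Each message has a bin of codewords, which allows the $M$ selected codewords to have pairwise correlation $t$. Every decoy then contributes power to the desired codeword. The remaining parts of the decoys nearly average out across groups, and a small correction removes them exactly. The common randomness only has to hide which codeword of the bin was selected.

Selecting correlated codewords from independent lists is Marton's technique [14], [15]. It was applied to the Gaussian MAC in the diamond network of [16].

### A. Correlated Codewords

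Write $\alpha=\alpha(t)$. Fix $r_0$ and $\sigma^2$ with
$$\psi(t)+\epsilon_G<r_0<r,\qquad 0<\sigma^2<\frac{\alpha A_0}{1+2/G}.$$
For any *word* $\mathbf x$ with $\|\mathbf x\|^2\le nA_0$, group $j$ can add $\mathbf x/(4G)$ to the channel output. Its member $k$ sends $\operatorname{sgn}(h_k)\mathbf x/(4G\sum_{i\in\mathcal S_j}|h_i|)$, which meets the power constraint. In this section, $\mathbf x_j$ denotes the word of group $j$.

Let $B=\lceil2^{nr_0}\rceil$ and $\mathcal B=\{\pm1,\dots,\pm B\}$. A *bin* is a list $(\mathbf c_b)_{b\in\mathcal B}$ in which $\mathbf c_1,\dots,\mathbf c_B$ are i.i.d. $\mathcal N(0,\sigma^2\mathbf I)$ and $\mathbf c_{-b}=-\mathbf c_b$. To *plant* a vector $\mathbf v$ in a bin, choose $b\in\mathcal B$ uniformly and replace $\mathbf c_{\pm b}$ by $\pm\mathbf v$.

The following lemma is a multivariate form of soft covering (see [17]). It is proved in Appendix B by the second-moment method of [15].

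**Lemma 1.** *Let $(T,V_1,\dots,V_d)$ be jointly Gaussian, where $T$ may be a vector. Assume that $V_i\sim\mathcal N(0,\sigma^2)$ and that the covariance of $V$ given $T$ is nonsingular. Suppose that, for every non-empty $D\subseteq[d]$,*
$$J(D)\triangleq\sum_{i\in D}h(V_i)-h(V_D|T)<|D|r_0 .$$
*Take $n$ i.i.d. copies $(\mathbf T,\mathbf v_1,\dots,\mathbf v_d)$, and plant each $\mathbf v_i$ in its own bin. The joint law of $\mathbf T$ and the bins is close to the law of $\mathbf T$ with $d$ independent bins.*

A *configuration* $\mathcal C$ for request $\theta$ consists of a common bin $\mathcal C^*=(\mathbf c_b^*)$ and decoy bins $\mathcal C_{j,m}$, for $j\in[2G]$ and $m\ne\theta$. Set $\mathcal C_{j,\theta}=\mathcal C^*$ and $\mathcal C_j=(\mathcal C_{j,m})_{m\in[M]}$.

**Lemma 2.** *There is a kernel $\mu$, depending on neither $\theta$ nor $j$, such that for each $\theta$ some kernel $\pi(\cdot|\mathcal C)$ on tuples $(b,\mathbf x_1,\dots,\mathbf x_{2G})$, with label $b\in\mathcal B\cup\{0\}$, has these properties:*

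*(a) The word $\mathbf x_j$ has law $\mu(\cdot|\mathcal C_j)$, and $\|\mathbf x_j\|^2\le nA_0$.*

*(b) The law $\pi(\cdot|\mathcal C)$ is invariant under negation of the whole tuple.*

*(c) If $b\neq0$, then $\frac1{2G}\sum_j\mathbf x_j=\mathbf c^*_b$.*

*(d) For independent bins, $\mathbb E\sum_{b\in\mathcal B}\big|\pi(b|\mathcal C)-\frac1{2B}\big|\to0$.*

*Proof.* **Step 1: a Gaussian model.** Let $s\sim\mathcal N(0,\sigma^2)$. For $j\in[2G]$, let $(v_{j,m})_{m\in[M]}\sim\mathcal N(0,\sigma^2\Sigma_t)$ with $v_{j,\theta}=s$. Take these families conditionally independent given $s$. The variables
$$e_j=\frac1{M\alpha}\sum_m v_{j,m}-s$$
are then i.i.d. and independent of $s$, with variance $\tau=\sigma^2(1/\alpha-1)>0$. With an independent $\xi\sim\mathcal N(0,\tau/G)$, define
$$d_j=\begin{cases}\ \ \,\xi-\frac1G\sum_{i>G}e_i,& j\le G,\\[2pt] -\xi-\frac1G\sum_{i\le G}e_i,& j>G,\end{cases}\qquad x_j=\frac1{M\alpha}\sum_m v_{j,m}+d_j .$$
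Since $\sum_j(e_j+d_j)=0$, the average of the $x_j$ is $s$. Also, $d_j\sim\mathcal N(0,2\tau/G)$ is independent of $(v_{j,m})_m$. Hence $\operatorname{Var}x_j=\sigma^2/\alpha+2\tau/G<A_0$.

Take $n$ i.i.d. copies. Replace $\mathbf x_j$ by zero if $\|\mathbf x_j\|^2>nA_0$, which has probability $o(1)$. Plant $\mathbf s$ in $\mathcal C^*$, at position $b$, and plant each decoy $\mathbf v_{j,m}$ in $\mathcal C_{j,m}$.

Let $\mu$ be the conditional law of $\mathbf x_j$ given $\mathcal C_j$ in this experiment. It depends on neither $\theta$ nor $j$, because the law of $((v_{j,m})_m,d_j)$ does not. It is symmetric, because negating all Gaussian variables of the model and all planting positions leaves the bins unchanged. Planted and independent bins have the same null sets, so these conditional laws are also defined for independent bins.

**Step 2: removing the planting.** Fix $j$ and a group $i\ne j$. Let $V$ be the decoys of group $i$. Let $T$ consist of $s$, $d_j$ and the decoys of all other groups. By the chain rule and exchangeability,
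$$J(D)=\sum_{k=1}^{|D|}I(V_k;s,V_1,\dots,V_{k-1})+I(V_D;T|s).$$
The terms in the sum are nondecreasing in $k$. By (3), all $M-1$ of them add up to $(M-1)\psi(t)$. The sum is therefore at most $|D|\psi(t)$.

Given $s$ and the other decoys, $d_j$ either is independent of $V$ or reveals only $\pm\xi-e_i/G$. Thus $I(V_D;T|s)\le\frac12\log(1+1/G)=\epsilon_G$, and $J(D)<|D|r_0$.

The label $b$, the word $\mathbf x_j$ and all other bins are generated from $\mathbf T$ and independent randomness. By Lemma 1, replacing the decoy bins of group $i$ by independent bins changes the law of $(b,\mathbf x_j,\mathcal C)$ by $o(1)$. Do this for each $i\ne j$ in turn.

A final application, with $T=s$ and the decoys of group $j$, shows that $(b,\mathcal C_j)$ is close to a uniform label with independent bins. We conclude that:

1. The law of $(b,\mathcal C)$ is close to that of independent bins with an independent uniform label.
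2. For each $j$, the law of $(\mathcal C,\mathbf x_j)$ is close to that of independent bins followed by $\mu(\cdot|\mathcal C_j)$.

**Step 3: exact marginals.** Start with independent bins, and draw $(b,\mathbf x_1,\dots,\mathbf x_{2G})$ from its planted conditional law given $\mathcal C$. By statement 1, the joint law is close to the planted one. By statement 2, the conditional law of $\mathbf x_j$ has expected distance $o(1)$ from $\mu(\cdot|\mathcal C_j)$.

Use a maximal coupling to give each $\mathbf x_j$ exactly this law. The tuple changes with probability $o(1)$. Reset $b$ to $0$ if the identity in (c) fails, which also has probability $o(1)$. Finally, multiply the tuple by an independent uniform sign. Properties (a)–(c) hold by construction, and (d) follows from statement 1. ∎

### B. Coding Scheme

In Lemma 2 the label is only approximately uniform, so it could leak information about the other messages. We remove this leakage by pairing each group $j\in[2G]$ with a *twin*, group $j+2G$. The twin either repeats the word of group $j$ or cancels it.

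*Proof of Theorem 2.* Choose $\delta>0$ with $r_0+(M+1)\delta<r$, and put $\Lambda=\lceil2^{n\delta}\rceil$. Let $K=(\boldsymbol\lambda,k)$ be uniform on $[\Lambda]^M\times[2B\Lambda]$. Its rate tends to $r_0+(M+1)\delta$.

*Query:* The user draws independent bins $\mathcal C^*(w,\lambda)$ and $\mathcal C_{j,m}(w,\lambda)$ for all $w\in\mathcal W$, $\lambda\in[\Lambda]$, $j\in[2G]$ and $m\neq\theta$.

A *row* is a pair $(\mathbf w,\boldsymbol\lambda)\in\mathcal W^M\times[\Lambda]^M$. It selects the configuration made of $\mathcal C^*(w_\theta,\lambda_\theta)$ and the bins $\mathcal C_{j,m}(w_m,\lambda_m)$. In each row, the user draws $2B\Lambda$ samples from the corresponding $\pi$, independently of all other samples.

For $b\in\mathcal B$, let $\nu_b$ be the number of samples in a row with label $b$. Put $a_b=\min\{\nu_b,\nu_{-b},\Lambda\}$. Let $\bar a_b(w_\theta,\lambda_\theta)$ be the conditional mean of $a_b$ given the common bin of the row. Define the quota
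$$\Theta_b(w_\theta,\lambda_\theta)=\max\big\{0,\ \lfloor\Lambda^{M-1}(\bar a_b-\Lambda/n)\rfloor\big\}.$$
Note that $\Theta_b=\Theta_{-b}\le\Lambda^M$.

Using a fixed rule that depends only on the bins and the counts, the user chooses integers $0\le\ell_b=\ell_{-b}\le a_b$ in every row such that
$$\sum_{\boldsymbol\lambda:\ \lambda_\theta=\lambda}\ell_b(\mathbf w,\boldsymbol\lambda)=\Theta_b(w_\theta,\lambda)\qquad\text{for all }\mathbf w,\lambda,b. \tag{4}$$
If this is impossible, every $\ell_b$ in every row is set to zero.

In each row and for each $b\in\mathcal B$, the user marks as *live* a uniformly chosen set of $\ell_b$ samples with label $b$. Group $j$ receives the table of the words $\mathbf x_j$ of all samples. Its twin receives the same table with the non-live entries negated. Labels, marks and bins are not sent.

*Answers:* Each group transmits entry $k$ of row $(W,\boldsymbol\lambda)$. By (c), the received signal is $\mathbf c^*_b(W_\theta,\lambda_\theta)$ if the sample is live with label $b$. Otherwise it is zero.

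*DB privacy:* Fix $Q$ and $W=\mathbf w$. If (4) holds, exactly $\Theta_b(w_\theta,\lambda)$ values of $K$ produce $\mathbf c_b^*(w_\theta,\lambda)$, and the remaining values produce zero. Otherwise the signal is always zero. In both cases, the law of $\mathbf y$ depends on $\mathbf w$ only through $w_\theta$. This proves (1).

*User privacy:* By (a), the table of group $j$ can be generated by drawing independent bins for all triples $(m,w,\lambda)$, and then drawing independent entries from $\mu$. This description does not involve $\theta$.

For the twin, condition on the bins. We show that negating all non-live samples, labels included, preserves the law of the sample array.

Given all counts, the new label sequences of the rows are independent uniform arrangements. The number of zero labels is unchanged, and the new count of $b\in\mathcal B$ is
$$\ell_b+(\nu_{-b}-\ell_{-b})=\nu_{-b}.$$
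The new label array thus has the law of the fully negated label array. By (b), this is the original law.

Given the labels and marks, the samples are independent. Again by (b), each modified sample has law $\pi$ conditioned on its new label. Hence the twin's table has the same law as the table of group $j$.

*Decoding:* We first show that (4) can be met with high probability, using Hoeffding's decomposition into independent terms [11]. Fix $\mathbf w$, $\lambda_\theta$ and $b$. Partition the values of $\boldsymbol\lambda_{\bar\theta}$ into $\Lambda^{M-2}$ diagonals, namely the orbits under addition of $(1,\dots,1)$ modulo $\Lambda$.

The rows on a diagonal use disjoint decoy bins, so their values $a_b/\Lambda\in[0,1]$ are i.i.d. given the common bin. Their average falls below $\bar a_b/\Lambda-1/n$ with probability at most $e^{-2\Lambda/n^2}$. There are only $2^{O(n)}$ such events. With probability tending to one none occurs, and then (4) can be met.

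Next, $\Lambda-a_b\le|\nu_b-\Lambda|+|\nu_{-b}-\Lambda|$. Given the bins, $\nu_b$ is binomial with parameters $2B\Lambda$ and $\pi(b|\mathcal C)$. Hence
$$1-\frac{\sum_b\mathbb Ea_b}{2B\Lambda}\le2\,\mathbb E\sum_b\Big|\pi(b|\mathcal C)-\frac1{2B}\Big|+\frac2{\sqrt\Lambda}\longrightarrow0 .$$
By the definition of the quotas, the selected sample is live with probability tending to one.

Each message has $2B\Lambda$ codewords $\mathbf c_b^*(w,\lambda)$, and the codewords of different messages are independent. If one of them were sent uniformly, random coding would give vanishing message error whenever
$$R+r_0+\delta<\tfrac12\log(1+\sigma^2).$$
In our scheme, each is sent with probability at most $\Lambda^M/(2B\Lambda^{M+1})=1/(2B\Lambda)$. Our error probability therefore exceeds the uniform one by at most the probability of a non-live sample. Letting $\delta\to0$ and taking $r_0$ and $\sigma^2$ to their limits completes the proof. ∎

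## V. A Converse

We first transform the output into a standard Gaussian vector, using the Rosenblatt map [18]. Transport to a Gaussian was used for entropy inequalities by Rioul [19]. The next lemma is proved in Appendix C.

**Lemma 3.** *Let $\mathbf y=\mathbf s+\mathbf z$, where $\mathbb E\|\mathbf s\|^2<\infty$ and $\mathbf z\sim\mathcal N(0,\mathbf I)$ is independent of $(\mathbf s,Q)$. Put $a=I(\mathbf s;\mathbf y|Q)/n$. There are bijections $T_Q$ such that $\mathbf g=T_Q(\mathbf y)$ is standard Gaussian given $Q$, and*
$$\mathbb E\langle\mathbf s,\mathbf g\rangle\ge n(2^a-2^{-a}).$$

A database does not know the request, so its answer must serve the vectors $\mathbf g$ of all $M$ requests at once. DB privacy limits how strongly these vectors can be aligned.

*Proof of Theorem 3.* **Step 1: symmetrization.** Take a sequence of schemes of rate $R$ satisfying (2). Let the user relabel the messages by a uniform permutation and include it in every query. This preserves all requirements, and it makes
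$$a=\tfrac1nI(W,K;\mathbf y|Q),\qquad r'=\tfrac1nI(K;\mathbf y|W,Q)$$
independent of the request. Both are at most $\frac12\log(1+A)$, so we pass to a subsequence on which they converge.

Fano's inequality and (2) give $I(W;\mathbf y|Q)=nR+o(n)$. In the limit, therefore,
$$a=R+r',\qquad r'\le r.$$
Define $t\ge0$ by $\psi(t)=r'$.

Let $c_{j,m}=\frac1n\mathbb E\langle\mathbf x_j,\mathbf g\rangle$ under request $m$. Lemma 3 gives
$$\sum_m\sum_jh_jc_{j,m}\ge M(2^a-2^{-a})-o(1). \tag{5}$$

**Step 2: coupling the requests.** Fix a database $j$ and draw $Q_j$. For each $m$, draw $Q^{(m)}$ from the conditional law of $Q$ given $Q_j$ under request $m$, conditionally independently over $m$. By user privacy, each $Q^{(m)}$ has the correct law.

Run the $M$ retrievals with the same $(W,K)$ and independent noises. Write $\mathbf Q=(Q^{(m)})_m$, and denote the resulting vectors by $\mathbf s_m,\mathbf y_m,\mathbf g_m$. The answer $\mathbf x_j$ is the same in all runs, and each $\mathbf g_m$ is standard Gaussian given $\mathbf Q$.

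The outputs together determine all messages with high probability. Thus
$$I(W,K;\mathbf y_1^M|\mathbf Q)\ge I(W;\mathbf y_1^M|\mathbf Q)+I(K;\mathbf y_1|W,\mathbf Q)\ge n(MR+r')-o(n).$$
They are also independent given $(\mathbf Q,W,K)$, so
$$\sum_mh(\mathbf y_m|\mathbf Q)-h(\mathbf y_1^M|\mathbf Q)=\sum_mI(W,K;\mathbf y_m|\mathbf Q)-I(W,K;\mathbf y_1^M|\mathbf Q)\le n(M-1)r'+o(n). \tag{6}$$

The left side is the conditional divergence between a joint law and the product of its marginals. It is unchanged if each $\mathbf y_m$ is replaced by $\mathbf g_m$.

Let $t_n$ be the average of $\frac1n\mathbb E\langle\mathbf g_m,\mathbf g_{m'}\rangle$ over $m\ne m'$. Apply the Gaussian maximum entropy bound to $\mathbf g_1^M$. Then use the concavity of $\log\det$ to average over coordinates and over permutations of $[M]$. This shows that the left side of (6) is at least $-\frac n2\log\det\Sigma_{t_n}$. By (3), $t_n\le t+o(1)$.

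**Step 3: the power constraint.** Let $\bar{\mathbf g}_m=\mathbb E[\mathbf g_m|\mathbf Q,W,K]$. We have
$$h(\mathbf g_m|\mathbf Q,W,K)=\tfrac n2\log(2\pi e)-na+o(n).$$
The maximum entropy bound gives $\mathbb E\|\mathbf g_m-\bar{\mathbf g}_m\|^2\ge n2^{-2a}-o(n)$, and hence
$$\mathbb E\|\bar{\mathbf g}_m\|^2\le n(1-2^{-2a})+o(n). \tag{7}$$
For $m\ne m'$, conditional independence gives $\mathbb E\langle\bar{\mathbf g}_m,\bar{\mathbf g}_{m'}\rangle=\mathbb E\langle\mathbf g_m,\mathbf g_{m'}\rangle$.

Since $\mathbf x_j$ is a function of $(\mathbf Q,W,K)$, the Cauchy–Schwarz inequality yields
$$\Big|\sum_mc_{j,m}\Big|=\frac1n\Big|\mathbb E\Big\langle\mathbf x_j,\sum_m\bar{\mathbf g}_m\Big\rangle\Big|\le\sqrt{PM\big(1-2^{-2a}+(M-1)t\big)}+o(1). \tag{8}$$
The numbers $c_{j,m}$ do not depend on the coupling, so we may use (8) for every $j$ in (5). This gives
$$(2^a-2^{-a})^2\le\frac AM\big(1-2^{-2a}+(M-1)t\big).$$
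With $u=2^{2a}-1$, the inequality becomes $u^2\le A(\alpha(t)u+\alpha(t)-1/M)$. Hence $u\le u(t)$. Since $R=a-\psi(t)$ and $\psi(t)\le r$, the theorem follows. ∎

**Remark 1.** Theorem 1 remains true if each database also has unlimited private randomness. Use fresh private randomness in each of the $M$ runs, so that (6) still holds, and now put $a=I(\mathbf s;\mathbf y|Q)/n\ge R+r'-o(1)$.

Apply Step 3 to $\bar{\mathbf x}_j=\mathbb E[\mathbf x_j|Q_j,W,K]$, using only $\mathbb E\|\bar{\mathbf g}_m\|^2\le n$. The differences $\mathbf x_j-\bar{\mathbf x}_j$ are orthogonal, so their received power is at most $P\|\mathbf h\|_2^2$. Thus
$$2^a-2^{-a}\le\sqrt{\alpha(t)A}+\sqrt P\|\mathbf h\|_2 .$$
The last term is $o(\sqrt A)$, because $\|\mathbf h\|_2^2\le\|\mathbf h\|_\infty\|\mathbf h\|_1$. The limiting gap is therefore unchanged. We make no such claim for Theorem 4.

## VI. Comparison Between the Schemes

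The table gives limiting gaps to $\frac12\log(1+A)$ in the regime of Theorem 1. All entries are in bits per channel use.

| $M$ | Optimal gap, $r=0$ | Gap of the first SPIR scheme in [8] | Optimal gap, $r=\infty$ | Least sufficient randomness $r_M^*$ |
|---|---|---|---|---|
| 2 | 0.500 | 1 | 0.377 | 0.085 |
| 4 | 1.000 | 1 | 0.609 | 0.205 |
| 10 | 1.661 | 1 | 0.793 | 0.330 |
| 100 | 3.322 | 1 | 0.964 | 0.468 |
| $\to\infty$ | $\infty$ | 1 | 1 | 0.5 |

At fixed power, the first scheme of [8] consumes about $\log N$ random bits per channel use. Theorem 2 reaches a higher limiting rate with a bounded number. Every SPIR scheme is also a PIR scheme, so using more groups improves on the two-group PIR rate of [8] as well.

For two databases with unit gains, the PIR converse of [9] bounds the high-power gap from below by
$$1-\frac12\log\Big(1+\frac1M\Big)-\frac{\log(1+M)}{2M}.$$
This is the minimum of $\frac{M-1}M\psi(t)-\frac12\log\alpha(t)$, attained at $t=1/2$. It is strictly smaller than $\Delta_M(\infty)$. Thus, at high power, Theorem 3 improves the bound that [9] implies for SPIR, even with unlimited common randomness.

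## VII. SPIR Without Common Randomness Among Databases

The scheme below replaces the random signs of [8] by random phases, which avoids partitioning the gains into two equal sums. For two unit gains, its rate was already noted in [9].

*Proof of Theorem 4.* Assume that $|h_1|$ is the largest gain, and put $\eta=\sum_{j\ge2}|h_j|$.

**Achievability.** Let $\gamma_1=\min\{|h_1|,\eta\}$ and $\gamma_j=|h_j|$ for $j\ge2$. These numbers sum to $\Gamma$, and none exceeds the sum of the others. They are therefore the side lengths of a possibly degenerate closed polygon. That is, there are unit complex numbers $\omega_j$ with $\sum_j\gamma_j\omega_j=0$.

Take $n$ even and identify $\mathbb R^n$ with $\mathbb C^{n/2}$. Let $\mathbf c(w)$ be a Gaussian channel code with $\|\mathbf c(w)\|^2\le nP$.

*Query:* The user draws independent uniform points $\zeta_1,\dots,\zeta_M$ on the unit circle. It sends $Q_{j,\theta}=\zeta_\theta$, and $Q_{j,m}=\omega_j\zeta_m$ for $m\ne\theta$. Each query consists of independent uniform phases, whatever $\theta$ is.

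*Answers:* Database $j$ transmits
$$\mathbf x_j=\frac{\gamma_j}{h_j\sqrt M}\sum_mQ_{j,m}\,\mathbf c(W_m).$$
The cross terms have mean zero, so the power constraint holds.

*Decoding:* The user receives $\mathbf y=\Gamma\zeta_\theta\mathbf c(W_\theta)/\sqrt M+\mathbf z$. Hence (1) holds, and every rate below $\frac12\log(1+P\Gamma^2/M)$ is achievable.

**Converse.** Theorem 3 with $r=0$ gives $R\le\frac12\log(1+P\|\mathbf h\|_1^2/M)$. It remains to prove the same bound with $2\eta$ in place of $\|\mathbf h\|_1$.

Use the notation of Section V, now with $t=0$ and $a=R>0$. Put
$$p_m=h_1c_{1,m},\qquad q_m=\sum_{j\ge2}h_jc_{j,m},\qquad \Xi=\eta\sqrt{PM(1-2^{-2R})}.$$
By (8),
$$\sum_mq_m\le\Xi+o(1). \tag{9}$$

Now use the coupling for database 1. By (6), $I(\mathbf Q,\mathbf y_m;\mathbf g_{m'})=o(n)$ for $m\neq m'$. For a standard Gaussian $\mathbf g$ and any $\mathbf f$ with $0<\mathbb E\|\mathbf f\|^2<\infty$, linear estimation gives
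$$I(\mathbf f;\mathbf g)\ge-\frac n2\log\Big(1-\frac{(\mathbb E\langle\mathbf f,\mathbf g\rangle)^2}{n\,\mathbb E\|\mathbf f\|^2}\Big).$$
Take $\mathbf f=\mathbf g_m$ and $\mathbf f=\mathbf y_m$, and recall that the noise of run $m$ is independent of $\mathbf g_{m'}$. We obtain
$$\mathbb E\langle\mathbf g_m,\mathbf g_{m'}\rangle=o(n),\qquad \mathbb E\langle\mathbf s_m,\mathbf g_{m'}\rangle=o(n).$$

The vector $\tilde{\mathbf s}_m=\mathbf s_m-h_1\mathbf x_1$ has power at most $P\eta^2$. Its normalized correlation $\frac1n\mathbb E\langle\tilde{\mathbf s}_m,\mathbf g_{m'}\rangle$ is $q_m$ for $m'=m$, and $-p_{m'}+o(1)$ otherwise. Apply Cauchy–Schwarz to $\tilde{\mathbf s}_m$ and $\bar{\mathbf g}_m-\sum_{m'\ne m}\bar{\mathbf g}_{m'}$. With (7), this gives
$$q_m+\sum_{m'\ne m}p_{m'}\le\Xi+o(1).$$
Sum over $m$, add $M-2$ times (9), and divide by $M-1$. The result is $\sum_m(p_m+q_m)\le2\Xi+o(1)$.

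By (5), $M(2^R-2^{-R})\le2\Xi$. This simplifies to $2^{2R}-1\le4P\eta^2/M$. ∎

## VIII. SPIR at a Fixed Received SNR

Here the user builds the answers from conditionally independent descriptions of a simulated channel output. Each database holds only some of the descriptions, so its answer has low entropy.

*Proof of Theorem 5.* **Converse.** As $M\to\infty$, both $\alpha(t)-t$ and $\psi(t)+\frac12\log(1-t)$ tend to zero uniformly on $[0,1)$. The roots $u(t)$ are bounded and the maximum in Theorem 3 is nonnegative. The maximizing $t$ therefore stays away from $1$.

Any limit point $(t,u)$ of the maximizers satisfies $u^2=At(1+u)$ and $-\frac12\log(1-t)\le r$. The first relation gives
$$(1+u)(1-t)=1+u-u^2/A .$$
The limiting bound is half the logarithm of this quantity. It is nonnegative, so $u\le A$. This is the claimed upper bound.

**Achievability.** We show that if $k\in[N]$ and $u>0$ satisfy
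$$\frac u{1+u}\Big(u+\frac Nk\Big)\le A,\qquad \frac12\log\Big(1+\frac{uk}N\Big)<r, \tag{10}$$
then, for every $M$,
$$C(r)\ge\frac12\log\frac{1+u}{1+uk/N}. \tag{11}$$
This suffices. For $0<u<A$, the choice $k=\lceil Nu/(A(1+u)-u^2)\rceil$ meets the first condition, and
$$1+\frac{uk}N\longrightarrow\frac{1+u}{1+u-u^2/A}.$$
The limit is strictly increasing in $u$, so boundary points follow by continuity. For $r=0$, the claimed limit is zero.

*Inner code:* Fix a length $n_0$ and let $c=u/(1+u)$. Take $\bar{\mathbf y}\sim\mathcal N(0,(1+u)\mathbf I_{n_0})$. For $i\in[N]$, let $\mathbf v_i=c\bar{\mathbf y}+\mathbf n_i$, with independent $\mathbf n_i\sim\mathcal N(0,Nc\,\mathbf I)$.

Let $D_j$ be the cyclic window of $k$ indices starting at $j$. Define the words and their average by
$$\mathbf x_j=\frac1k\sum_{i\in D_j}\mathbf v_i,\qquad \mathbf s=\frac1N\sum_j\mathbf x_j=\frac1N\sum_i\mathbf v_i .$$
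Computing covariances gives three facts:

- Each $\mathbf x_j$ has power $c(u+N/k)\le A$.
- The vector $\bar{\mathbf z}=\bar{\mathbf y}-\mathbf s$ is standard Gaussian and independent of $\mathbf v=(\mathbf v_i)_i$.
- $I(\mathbf v_{D_j};\bar{\mathbf y})=\frac{n_0}2\log(1+uk/N)$.

By strong functional representation, realize $\mathbf v_i=f(\bar{\mathbf y},\Omega_i)$, with $\bar{\mathbf y},\Omega_1,\dots,\Omega_N$ independent. The pairs $(\Omega_i,\mathbf v_i)$ are independent given $\bar{\mathbf y}$. Hence, for any $D\subseteq[N]$,
$$I(\Omega_D;\bar{\mathbf y}|\mathbf v_D)\le\sum_{i\in D}I(\Omega_i;\bar{\mathbf y}|\mathbf v_i)=O(\log n_0). \tag{12}$$
Consequently, $\mathbf x_j$ is discrete given $\Omega=(\Omega_i)_i$, and
$$H(\mathbf x_j|\Omega)\le I(\mathbf v_{D_j},\Omega_{D_j};\bar{\mathbf y})\le\tfrac{n_0}2\log(1+uk/N)+O(\log n_0). \tag{13}$$

We next pass to the real channel by an entropy continuity argument in the manner of [20]. By (12), $I(\bar{\mathbf z};\mathbf v,\Omega)=O(\log n_0)$. Apply Talagrand's inequality conditionally on $(\mathbf v,\Omega)$. It gives a standard Gaussian $\mathbf z$, independent of $(\mathbf v,\Omega)$, with $\mathbb E\|\mathbf z-\bar{\mathbf z}\|^2=O(\log n_0)$.

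Let $\mathbf y=\mathbf s+\mathbf z$, and let $e^{-U}$ be its density given $\Omega$. Then
$$\nabla U(\mathbf y)=\mathbb E[\mathbf z|\mathbf y,\Omega],\qquad \nabla^2U(\mathbf y)=\mathbf I-\operatorname{Cov}(\mathbf s|\mathbf y,\Omega)\preceq\mathbf I .$$
In particular, $\mathbb E\|\nabla U(\mathbf y)\|^2\le n_0$. With entropies in nats, Taylor's theorem gives
$$h(\bar{\mathbf y})=h(\bar{\mathbf y}|\Omega)\le\mathbb EU(\bar{\mathbf y})\le h(\mathbf y|\Omega)+O(\sqrt{n_0\log n_0}).$$
Therefore
$$I(\mathbf s;\mathbf y|\Omega)\ge\tfrac{n_0}2\log(1+u)-o(n_0). \tag{14}$$

Let $R$ be below the right side of (11). By (10), (13) and (14), we can fix $n_0$ and $r_1<r$ with
$$\max_jH(\mathbf x_j|\Omega)<n_0r_1,\qquad n_0(R+r_1)<I(\mathbf s;\mathbf y|\Omega).$$
Let $n$ grow through multiples of $n_0$. Let $K$ be uniform on $[L]$, where $L=\lceil2^{nr_1}\rceil$.

*Query:* The user draws $n/n_0$ independent copies of $\Omega$. Given these, let $\nu$ be the product law of the concatenated tuple $(\mathbf x_1,\dots,\mathbf x_N)$. For each $w\in\mathcal W$, the user draws a list of $L$ independent tuples from $\nu$. It draws one more list as a reference.

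By the law of large numbers, there is a $\delta>0$ such that each marginal of $\nu$ gives expected mass $1-o(1)$ to its atoms of probability at least $2^{-n(r_1-\delta)}$. There are at most $2^{-n\delta}L$ such atoms. The empirical law of column $j$ of a list thus has expected distance $o(1)$ from the $j$th marginal.

The user edits as few entries as possible so that, for every $j$, column $j$ of each list becomes a rearrangement of reference column $j$. In each list, the expected fraction of edited tuples is $o(1)$.

Independently for each $\mathbf w\in\mathcal W^M$, the user applies a uniform permutation to the edited list of $w_\theta$. Column $j$ of the result is row $\mathbf w$ of the table sent to database $j$.

*Answers:* Database $j$ sends entry $K$ of row $W$, divided by $N$. The entry is uniform on the reference column, so the power is at most $A/N^2=P$.

*Privacy:* The rows seen by a database are independent uniform rearrangements of its reference column, whatever $\theta$ is. Given $(Q,W)$, the received signal is the average of a uniform tuple from the edited list of $W_\theta$. Both privacy conditions hold exactly.

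*Decoding:* The unedited lists form a random code of rate $R+r_1$ for a memoryless block channel whose state $\Omega$ is known to the user. By the choice of $r_1$, its error probability vanishes. Editing adds $o(1)$ to the error probability. This proves (11). ∎

## IX. Conclusion

For SPIR over the Gaussian MAC, common randomness determines how much of the coherent gain survives. With deterministic databases and no common randomness, exactly a fraction $1/M$ of the SNR survives, unless one gain exceeds the sum of the others. With many databases, Theorem 1 gives the surviving fraction for every randomness rate, and the benefit saturates below half a bit per channel use.

The capacity for fixed $N$ and positive $r$ remains open in general. It is also open whether the tradeoff can be attained with short queries.

## Appendix A: Proof of Theorem 1

For $r=0$, use Theorem 4, since $\Gamma=\|\mathbf h\|_1$ eventually. Now let $r>0$.

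The root in Theorem 3 satisfies $u(t)\le\alpha(t)A+1$. Since $\alpha(t)\ge1/M$, we have $1+u(t)\le\alpha(t)(A+2M)$. Thus
$$C(r)\le\tfrac12\log(A+2M)-\Delta_M(r).$$

For the other direction, fix $t$ with $\psi(t)<r$, and then $G$ with $\psi(t)+\epsilon_G<r$. Assign the databases one by one to the currently lightest of $4G$ groups. This gives $\tilde h\ge\|\mathbf h\|_1/(4G)-\|\mathbf h\|_\infty$, so $A_0/A\to1$. By Theorem 2, the upper limit of the gap is at most
$$\psi(t)-\tfrac12\log\alpha(t)+\epsilon_G+\tfrac12\log(1+2/G).$$
Let $G\to\infty$, and let $t$ approach the minimizer.

For i.i.d. Gaussian gains, $\|\mathbf h\|_1/N\to\sqrt{2/\pi}$ and $\|\mathbf h\|_\infty/N\to0$ almost surely, so the hypotheses hold. ∎

## Appendix B: Proof of Lemma 1

For $D\subseteq[d]$, let
$$f_D=\frac{p(\mathbf v_D|\mathbf T)}{\prod_{i\in D}p(\mathbf v_i)} .$$
The likelihood ratio $Z$ of the planted law to the independent law is the average of $f_{[d]}$ over the $(2B)^d$ choices of one vector from each bin. All expectations below are under the independent law, so $\mathbb EZ=1$.

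Choose $\delta>0$ with $J(D)+\delta<|D|r_0$ for all non-empty $D$. Obtain $Z'$ from $Z$ by keeping only the terms that satisfy $f_D\le2^{n(J(D)+\delta)}$ for all such $D$. By a change of measure and the law of large numbers, $\mathbb EZ'\to1$. Hence $\mathbb E|Z-Z'|\to0$.

Consider two terms of $Z'$ whose indices satisfy $|b_i|=|b_i'|$ exactly for $i\in D$. Given $\mathbf T$ and the shared vectors, the two terms are independent. If $D$ is empty, each has conditional mean at most $1$. Otherwise, each has conditional mean at most
$$f_D\,\mathbf 1\{f_D\le2^{n(J(D)+\delta)}\},$$
evaluated at its own signed vectors. Since $\mathbb Ef_D=1$, their product has mean at most $2^{n(J(D)+\delta)}$.

The fraction of index pairs with a given $D$ is at most $B^{-|D|}$. Therefore
$$\mathbb EZ'^2\le1+\sum_{D\neq\emptyset}B^{-|D|}2^{n(J(D)+\delta)}\longrightarrow1 .$$
It follows that $\mathbb E|Z-1|\to0$. ∎

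## Appendix C: Proof of Lemma 3

Let $\Phi$ be the standard normal distribution function. Condition on $(Q,y_1,\dots,y_{i-1})$. The noise $z_i$ remains standard Gaussian and independent of $s_i$. Thus $y_i$ has distribution function $F(y)=\mathbb E\Phi(y-s_i)$.

Put $T=\Phi^{-1}\circ F$ and $g_i=T(y_i)$. Each such $T$ is a smooth increasing bijection, and $g_i$ is conditionally standard Gaussian. Together these maps define $T_Q$.

The function $\Phi'\circ\Phi^{-1}$ is concave. Jensen's inequality gives
$$F'(y)=\mathbb E\Phi'(y-s_i)\le\Phi'(T(y)).$$
Hence $0<T'=F'/\Phi'(T)\le1$. This Lipschitz property is also known from randomized smoothing [21].

Gaussian integration by parts, first in $z_i$ and then in $g_i$, gives
$$\mathbb E[z_ig_i]=\mathbb E\,T'(y_i),\qquad \mathbb E[y_ig_i]=\mathbb E\,(T^{-1})'(g_i)=\mathbb E\,\frac1{T'(y_i)} .$$
Both identities hold because the functions are increasing and square integrable. Put $d_i=-\log T'(y_i)\ge0$. Subtracting, and removing the conditioning, we get
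$$\mathbb E[s_ig_i]=\mathbb E\big[2^{d_i}-2^{-d_i}\big].$$

The identity $F'=\Phi'(T)T'$ gives $\mathbb Ed_i=h(y_i|Q,y_1,\dots,y_{i-1})-h(z_i)$. By the chain rule, $\sum_i\mathbb Ed_i=na$. Since $2^d-2^{-d}$ is convex for $d\ge0$, Jensen's inequality completes the proof. ∎
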